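# The Communication Cost of Beating Message Passing in Large-Degree Community Detection and Matrix Completion with Two-Sided Graph Side-Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of user communities, item communities and a rating matrix when the ratings, the user graph and the item graph are held by different parties. There are $N$ nodes and finitely many communities. The average degree $d\le N/2$ diverges, and the signal-to-noise ratio stays constant. The parties have unlimited computing power and may interact for any number of rounds. We assume that no source has a hard phase of its own, in the sense that its state evolution has a unique fixed point in every positive external field.

We prove that no protocol with $o(Nd\log(N/d))$ bits, a vanishing fraction of the data, beats the error predicted by the state evolution of Bayes approximate message passing with infinitesimal extra side-information. For all but countably many positive levels of Gaussian side-information on the nodes, this error is approached with $O(N)$ bits in a bounded number of rounds. Without the assumption on individual sources, the same lower bound holds for random-order streaming algorithms whose product of passes and memory is $o(Nd\log(N/d))$. For dense data, it also holds for all algorithms that make $o(N/\log N)$ adaptive matrix-vector products of logarithmic precision.

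**Key words.** Community detection, matrix completion, graph side-information, communication complexity, state evolution.

**AMS subject classifications.** 68Q11, 68Q87, 62B10.

## 1. Introduction

A recommender system can supplement its ratings with a social graph of users and a similarity graph of items. Ahn et al. [1] determined how many ratings one graph saves. Zhang, Tan and Suh [26] treated two graphs and found a synergy: two graphs can help where either one alone does not. These results concern a learner who sees all the data at once.

In practice, the friendships, the ratings and the item catalogue often belong to different organizations. One therefore wants to know how much of the value of the pooled data can be obtained without pooling them.

Message passing gives one answer, since the parties need only exchange a few numbers per node. At large degree, the error of Bayes approximate message passing (AMP) is predicted by a recursion called state evolution. This error can be strictly larger than the Bayes error of the pooled data. Such *hard phases* are conjectured to resist polynomial-time algorithms [6, 15]. A communication protocol, however, faces no limit on computation. Its parties may search exhaustively, exchange hashes, and converse for a number of rounds polynomial in $N$. We show that none of this helps until the conversation is about as long as the data.

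**Main Contributions.** We work with finitely many communities, diverging degree and constant signal-to-noise ratio. This is a partial recovery regime, unlike the exact recovery regime of [26].

1. Suppose that every source is *tame* (Definition 3.1). Then every protocol that exchanges a vanishing fraction of the data has error at least that of state evolution with infinitesimal extra side-information (Theorem 3.3). The number of rounds is unrestricted. The fraction is measured against the true description length $Nd\log(N/d)$.
2. Given positive Gaussian side-information on the nodes, $O(N)$ bits approach the state-evolution error (Theorem 3.2). For tame sources, the two theorems determine the optimal error exactly, except at countably many levels of side-information.
3. The lower bound holds without tameness for multi-pass random-order streams, and for adaptive matrix-vector queries of logarithmic precision (Corollary 3.6).

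The key step is an inequality that holds at every moment of a short protocol: what the parties know forms a subsolution of state evolution. A stopping argument then shows that their knowledge cannot cross a region that contains no subsolution. We use the inequality only at the start and at one random time, so errors do not accumulate over the rounds.

**Related Works.** Centralized limits and algorithms for graph-aided completion appear in [1, 25, 26]. Ke and Honorio [13] study federated community detection with one round of communication. For hard phases in block models, see [2, 6, 14]. For AMP with several matrices, see [21].

Bayes AMP is known to be optimal among first-order methods with a fixed number of iterations [4], and among polynomials of constant degree in rank-one estimation [18]. Sohn and Wein [24] prove sharp thresholds for low-degree estimation. Simchowitz et al. [23] show that principal component analysis needs logarithmically many matrix-vector queries.

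Communication and memory lower bounds for planted problems appear in [10, 20], and streaming lower bounds for constraint satisfaction appear in [9, 12]. To our knowledge, none of these works identifies the optimal estimation error under unrestricted interaction.

We use several known tools:

- decorrelation by weak side-information [17], in the form of stochastic localization [8];
- Stein's method for cavity fields [5];
- the idea behind Hájek's convolution theorem [11];
- information bounds for adaptively chosen statistics [22];
- Barron's no-hypercompression inequality [3];
- a randomized stopping rule modelled on the sparse vector technique [7].

**Outline.** Section 2 defines the problem, and Section 3 states the results. Sections 4 and 5 prove achievability and the converse. Section 6 lists open questions. Appendix A proves the lemma on which both theorems rest.

## 2. Problem statement

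### 2.1. Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\preceq$ for the positive semidefinite order. The letter $C$ denotes constants independent of $N$. Limits are taken as $N\to\infty$. "Whp" means with probability tending to one, and $o_P(1)$ denotes a term that tends to zero in probability.

### 2.2. Model

There are $n$ users and $m$ items, with $N=n+m$ and $n/N\to\alpha\in(0,1)$. The labels $X_i$ are independent. A user's label has law $\pi_1$ on a finite set $\mathcal X_1$, and an item's label has law $\pi_2$ on a disjoint finite set $\mathcal X_2$. Put
$$\mathcal X=\mathcal X_1\cup\mathcal X_2,\qquad \pi=\alpha\pi_1+(1-\alpha)\pi_2,\qquad D=\operatorname{diag}(\pi).$$
Let $x_i\in\mathbb R^{\mathcal X}$ be the indicator vector of $X_i$. The *side* of each node, user or item, is known.

Let $\mathbb S$ be the space of symmetric $\mathcal X\times\mathcal X$ matrices that are block diagonal with respect to the two sides. For $A\in\mathbb S$, the matrix $A^{[i]}$ keeps only the block belonging to the side of $i$.

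### 2.3. Observations

Let $p=d/N$, where $d\to\infty$ and $d\le N/2$. The *two-sided block model* has three sources. It is specified by fixed symmetric matrices $A_1,A_2$ and fixed matrices $A_3(y)$.

1. **The user graph.** Users $i,j$ are joined with probability $p+\sqrt{p(1-p)/N}\,(A_1)_{X_iX_j}$.
2. **The item graph.** It is defined in the same way with $A_2$.
3. **The ratings.** Each user-item pair is rated with probability $p$. The rating takes the value $y$, from a finite set, with probability $P(y)\big(1+A_3(y)_{X_iX_j}/\sqrt d\big)$. Here $\sum_yP(y)A_3(y)=0$.

Our theorems hold for more general sources $Y^1,\dots,Y^L$, with $L$ fixed. Source $\ell$ has one entry $Y^\ell_{ij}$ for each unordered pair of nodes. Given $X$, all entries are independent, and $Y^\ell_{ij}$ has density
$$1+x_i^{\mathsf T}J^\ell_{ij}(y)\,x_j$$
with respect to a reference law $\nu^\ell_{ij}$. The matrix $J^\ell_{ij}$ is supported on the rows of the side of $i$ and the columns of the side of $j$, and it has mean zero under $\nu^\ell_{ij}$. We set $J_{ji}=J_{ij}^{\mathsf T}$ and $J_{ii}=0$, and we usually omit the argument $Y^\ell_{ij}$. We make three assumptions, uniformly in $\ell,i,j$.

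- **(A1)** $|J^\ell_{ij}|\le\theta$ with $\theta\to0$, and $\mathbb E_\nu|J^\ell_{ij}|^2\le C/N$.
- **(A2)** $\mathbb E_\nu\exp(|J^\ell_{ij}|^2/\sigma^2)\le2$, where $N^{-1/2}\le\sigma\to0$.
- **(A3)** There are linear maps $K_\ell:\mathbb S\to\mathbb S$ such that
$$\frac1N\sum_i\Big|\sum_j\mathbb E_\nu\big[J^\ell_{ij}A_jJ^{\ell\,\mathsf T}_{ij}\big]-K_\ell\Big(\frac1N\sum_jA_j\Big)^{[i]}\Big|\to0,$$
uniformly over matrices $A_j=A_j^{[j]}$ with $|A_j|\le1$.

By (A3), each $K_\ell$ preserves the order $\preceq$. Put $K=\sum_\ell K_\ell$. We call $S_N=N/\sigma^2$ the *data size*.

For a graph, take $\nu=\mathrm{Bern}(p)$ and $J(y)=(y-p)A_\ell/\sqrt{Np(1-p)}$. For the ratings, take $J(y)=A_3(y)/\sqrt d$ on rated pairs and $J=0$ otherwise. The assumptions then hold with $\theta=C/\sqrt d$ and $\sigma^2=C/(d\log(N/d))$. Hence, in the block model,
$$S_N\asymp Nd\log(N/d).$$
Whp, all the data can be encoded in this order of bits. For $Q=\operatorname{diag}(Q',Q'')$, the three maps are
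$$K_1(Q)=\operatorname{diag}(A_1Q'A_1,0),\qquad K_2(Q)=\operatorname{diag}(0,A_2Q''A_2),$$
$$K_3(Q)=\sum_yP(y)\operatorname{diag}\big(A_3(y)Q''A_3(y)^{\mathsf T},\,A_3(y)^{\mathsf T}Q'A_3(y)\big).$$

A *Gaussian observation of strength* $\Gamma\succeq0$ of a label $x$ is a sample from $\mathcal N(\Gamma x,\Gamma)$. The strengths of independent observations add. Every node has a public Gaussian observation $Z^0_i$ of strength $hI$, where $h\ge0$. The value $h=0$ means that there is none.

### 2.4. Objective

Party $\ell$ holds $Y^\ell$ and private coins. All parties see $Z^0$, public coins and a blackboard. At each step, a party chosen as a function of the public information writes one bit. A protocol has *cost* $B$ if it writes at most $B$ bits.

At the end, a designated party uses everything it knows to output labels $\hat X_i$ and numbers $\hat M_{ij}$. For a fixed matrix $M\in\mathbb R^{\mathcal X\times\mathcal X}$, the errors are
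$$\mathrm{Err}=\frac1N\sum_i\mathbb P(\hat X_i\ne X_i),\qquad \mathrm{MSE}=\frac1{N^2}\sum_{i,j}\mathbb E\big(\hat M_{ij}-M_{X_iX_j}\big)^2.$$
Matrix completion is the case where $M$ is the table of nominal ratings on $\mathcal X_1\times\mathcal X_2$.

## 3. Main results

Draw a label from $\pi$. Let $\mu$ be its posterior vector given its side and a Gaussian observation of strength $\Gamma$. Define
$$\mathcal F(\Gamma)=\mathbb E[\mu\mu^{\mathsf T}],\qquad \operatorname{err}(\Gamma)=1-\mathbb E\max_a\mu(a),$$
$$\operatorname{mse}(\Gamma)=\sum_{a,b}\pi_a\pi_bM_{ab}^2-\operatorname{tr}\big(M^{\mathsf T}\mathcal F(\Gamma)M\mathcal F(\Gamma)\big).$$
These functions are continuous. By data processing, $\mathcal F$ is nondecreasing and the two errors are nonincreasing. The derivative of $\mathcal F$ in direction $\Delta$ is $\mathbb E[\Sigma\Delta\Sigma]$, where $\Sigma=\operatorname{diag}(\mu)-\mu\mu^{\mathsf T}$ [19]. In particular, $\mathcal F$ is $1$-Lipschitz.

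*State evolution* is the recursion
$$\Gamma^0=hI,\qquad \Gamma^{t+1}=hI+K(\mathcal F(\Gamma^t)).\tag{3.1}$$
It increases to its least fixed point $\Gamma_h$, which is nondecreasing in $h$. Put $\Gamma_{h+}=\lim_{h'\downarrow h}\Gamma_{h'}$.

**Definition 3.1.** Source $\ell$ is *tame* if, for every positive definite $\Gamma$, the equation $Q=\mathcal F(\Gamma+K_\ell(Q))$ has exactly one solution $Q\succeq0$.

By contraction, a source is tame whenever $K_\ell$ has operator norm less than one.

**Theorem 3.2 (Achievability).** Assume (A1)–(A3) and $h>0$. For every $\eta>0$ there is a protocol with a bounded number of rounds and cost $O(N)$ such that
$$\limsup\mathrm{Err}\le\operatorname{err}(\Gamma_h)+\eta,\qquad \limsup\mathrm{MSE}\le\operatorname{mse}(\Gamma_h)+\eta.$$

**Theorem 3.3 (Converse).** Assume (A1)–(A3) and $h\ge0$, and suppose that every source is tame. Every sequence of protocols of cost $o(S_N)$, with any number of rounds, satisfies
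$$\liminf\mathrm{Err}\ge\operatorname{err}(\Gamma_{h+}),\qquad \liminf\mathrm{MSE}\ge\operatorname{mse}(\Gamma_{h+}).\tag{3.2}$$

Some hypothesis on the individual sources is necessary, since a party that holds all the data needs no communication.

**Remark 3.4 (When the bounds match).** By monotonicity, $\Gamma_{h+}=\Gamma_h$ for all but countably many $h$.

Equality also holds whenever the derivative $\mathcal L$ of $K\circ\mathcal F$ at $\Gamma_h$ has spectral radius less than one. Indeed, put $\Delta=\sum_{k\ge0}\mathcal L^k(I)$. For small $t>0$,
$$(h+t/2)I+K(\mathcal F(\Gamma_h+t\Delta))\preceq\Gamma_h+t\Delta,$$
so $\Gamma_{h+t/2}\preceq\Gamma_h+t\Delta$. When $h=0$ and $K(\mathcal F(0))=0$, this condition says that the pooled model lies below the Kesten–Stigum threshold. In that case, (3.2) rules out any improvement over guessing.

**Remark 3.5 (A constant fraction of the data).** Consider the block model with tame sources and $n=\lfloor\alpha N\rfloor$. For every $\eta>0$ there are $\beta,d_0>0$ with the following property. For all $d_0\le d\le N/2$, beating either bound in (3.2) by $\eta$ costs more than $\beta Nd\log(N/d)$ bits. Otherwise one could choose a sequence that contradicts Theorem 3.3. Large constant degrees are therefore covered.

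**Corollary 3.6.** In the two-sided block model, with no tameness assumption, (3.2) holds for each of the following algorithms. They may read $Z^0$ freely.

(a) Any algorithm that makes $k$ passes over the edges and ratings in one uniformly random order, uses $b$ bits of memory, and computes its output from its final memory, provided that $kb=o(S_N)$.

(b) Any algorithm that accesses the data through $k$ adaptive products with vectors of $O(\log N)$-bit integers, provided that $kN\log N=o(S_N)$. The available matrices are the two adjacency matrices and the indicator matrices of the rating values, with their transposes. For $d\asymp N$, this allows $k=o(N/\log N)$.

*Proof.* The three sources occupy disjoint sets of pairs, so together they form one source with map $K$. Give every pair an independent public arrival time, uniform on $[0,1]$. Let party $\ell$ hold the pairs that arrive in $((\ell-1)/L,\ell/L]$.

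By Hoeffding's inequality and a union bound over sign vectors, the shares satisfy (A3) whp with $K_\ell=K/L$. They are tame if the constant $L$ is large. In case (a), the parties pass on the memory at total cost $Lkb$. In case (b), each party writes its share of every product, at total cost $O(LkN\log N)$. Now apply Theorem 3.3. ∎

**Example 3.7 (A synergy that requires pooling).** Let $n=m$ and $h=0$. On each side, a node has value $v_i=2$ with probability $1/5$, and $v_i=-1/2$ otherwise. Join $i$ and $j$ with probability $(d/N)(1+\sqrt{\lambda/d}\,v_iv_j)$, where $d$ is a large constant. Three parties hold the user-user edges, the item-item edges and the user-item edges ("likes").

Let $F(\gamma)$ be the second moment of the posterior mean of $v$ given $\sqrt\gamma v+\mathcal N(0,1)$. The posterior variance is at most $25/16$, and its mean is at most $1$. Hence $F'\le25/16$. Each source contributes $\lambda/2$ times a scalar overlap to $\gamma$, so for $\lambda<1$ all three sources are tame. Since $F'(0)=1$, we also have $\Gamma_{0+}=0$.

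The pooled data form the two-community block model of Lelarge and Miolane [14]. They prove that, at large degree, an estimator with overlap bounded away from zero exists when $\lambda>\lambda_c$. Moreover, $\lambda_c<1$ when the smaller community has proportion below $\frac12-\frac1{2\sqrt3}\approx0.211$.

Take $\lambda_c<\lambda<1$. The pooled data then estimate $(v_iv_j)$ with mean squared error at most $1-c$, where $c>0$ does not depend on $d$. By the argument of Remark 3.5, reaching error $1-c/2$ costs $\Theta(Nd\log N)$ bits, however many rounds are used.

## 4. Proof of Achievability

Subsections 4.1 and 4.2 are also used in the converse.

### 4.1. Probes

Fix $\varepsilon\in(0,1/2)$. A *probe* consists of a level $s$, uniform on $[0,\varepsilon]$, and a fresh Gaussian observation of strength $sI$ at every node.

**Lemma 4.1.** Let $O$ consist of a probe and any other observation. Let $H$ be a square-integrable random variable. Suppose that $X$, $H$ and the other observation are jointly independent of the probe's level and noise. Then
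$$\mathbb E\sum_j|\operatorname{Cov}(x_j,H\mid O)|^2\le\mathbb E|H|^2/\varepsilon.\tag{4.1}$$
Moreover, put $\mu_j=\mathbb E[x_j\mid O]$. For any uniformly bounded $O$-measurable vectors $f_j$,
$$\mathbb E\sum_{i,j}|\operatorname{Cov}(x_i,x_j\mid O)|^2\le N/\varepsilon,\qquad \frac1N\sum_j(x_j-\mu_j)f_j^{\mathsf T}=o_P(1).\tag{4.2}$$

*Proof.* Realize the probe at level $r$ as $rx+W_r$, where $W$ is a Brownian motion, and let $O_r$ be the resulting observation. By the filtering equation [16],
$$d\,\mathbb E[H\mid O_r]=\sum_j\operatorname{Cov}(x_j,H\mid O_r)\cdot d\widehat W_{j,r}$$
for a Brownian motion $\widehat W$. Itô's isometry gives (4.1). Apply (4.1) to each coordinate of each $x_i$ to get the first part of (4.2). The second part follows from Chebyshev's inequality and Cauchy–Schwarz. ∎

### 4.2. The Gaussian field lemma

We regard the public coins as part of $Z^0$. Let $T$ be the transcript. For every string $w$,
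$$\mathbb P(T\text{ begins with }w\mid X,Y,Z^0)=\prod_\ell a_{\ell,w}(Y^\ell,Z^0)\tag{4.3}$$
for suitable functions $a_{\ell,w}$. This is the rectangle property of protocols. We need four definitions.

- A protocol is *$\varepsilon$-blurred* if each party first replaces each of its entries, independently with probability $\varepsilon$, by a fresh sample from the reference law. Afterwards it consults only this blurred copy.
- *Auxiliary observations* are finitely many further Gaussian observations of fixed strengths at every node. The protocol does not see them.
- A *monitor* stops the transcript at a time $\tau$, leaving a prefix $T_\tau$. Its decision at each time depends on the transcript so far, on $(Y,Z^0)$, on the auxiliary observations and on independent coins. It is *stable* if there are monitors $\tau_i$ such that $N^{-1}\sum_i\mathbb P(\tau\ne\tau_i)\to0$ and $\tau_i$ does not read row $i$ of any source. The monitor $\tau_i$ may still read the transcript. Waiting until the end is a stable monitor.
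- The *view* $O_\ell$ consists of the unblurred $Y^\ell$, $Z^0$, $T_\tau$, an independent probe of level $s_\ell$, and possibly some auxiliary observations. It excludes the blurred copy and the private coins.

Define
$$\mu^\ell_i=\mathbb E[x_i\mid O_\ell],\qquad Q_\ell=\frac1N\sum_i\mu^\ell_i\mu_i^{\ell\,\mathsf T},\qquad \Gamma=\sum_\ell K_\ell(Q_\ell).$$
Let $Z_i$ collect the side of $i$ and all its Gaussian observations: public, auxiliary and probes. Let $\Gamma_Z$ be their total strength. Let $\mathsf i,\mathsf i'$ be independent uniform nodes.

**Lemma 4.2.** Assume (A1)–(A3). Consider $\varepsilon$-blurred protocols of cost $o(S_N)$ with stable monitors. There are $O_\ell$-measurable vectors $g^\ell_i$, with $g^\ell_{\mathsf i}$ tight, that have the following property. Put
$$g_i=\sum_\ell g^\ell_i,\qquad \Xi=\big((s_\ell,Q_\ell)_\ell,\ x_{\mathsf i'},Z_{\mathsf i'},g_{\mathsf i'}\big).$$
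In every subsequential limit $(\Xi,x,Z,g,(\mu^\ell)_\ell)$ of $(\Xi,x_{\mathsf i},Z_{\mathsf i},g_{\mathsf i},(\mu^\ell_{\mathsf i})_\ell)$:

(a) Given $\Xi$, the label $x$ has law $\pi$, and $Z$ has the prescribed law of a node's observations. Given $(\Xi,x,Z)$, the vector $g$ is a Gaussian observation of $x$ of strength $\Gamma$, restricted to the side of $x$.

(b) The vectors $\mu^\ell$ are conditionally independent of $x$ given $(\Xi,Z,g)$.

(c) Almost surely, for every party $k$,
$$Q_k\preceq\mathcal F\Big(\Gamma_Z+\sum_\ell K_\ell(Q_\ell)\Big).\tag{4.4}$$

*Proof.* See Appendix A. ∎

Since $\Xi$ contains the data of an independent node, part (a) also gives a law of large numbers by a second moment computation. For bounded continuous $\psi$, the average of $\psi(x_i,Z_i,g_i,(s_\ell,Q_\ell)_\ell)$ over $i$ differs by $o_P(1)$ from its mean under the conditional law in (a).

### 4.3. The protocol and its analysis

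Fix a number of rounds $R$, and then a small $\varepsilon<h/(RL)$. In this subsection, $C$ may depend on $R$ but not on $\varepsilon$.

Each party sets $Y^{(R)}=Y$ and obtains $Y^{(t-1)}$ by blurring $Y^{(t)}$. The sources $Y^{(t)}$ satisfy (A1)–(A3) with maps $(1-\varepsilon)^{2(R-t)}K_\ell$.

Using public Brownian bridges, extend $Z^0$ to a path $Z(r)=rx+W_r$ for $r\le h$. Put $h_t=h-(R-t+1)L\varepsilon$. In round $t$, the parties treat $Y^{(t)}$ as their sources and $Z(h_t)$ as the public observation. The next $L$ path increments, each of length $\varepsilon$, supply the probes.

The earlier rounds form an $\varepsilon$-blurred protocol for $Y^{(t)}$ of cost $O(N)=o(S_N)$. Thus Lemma 4.2 applies, with the monitor that waits until the end. Party $\ell$ writes $Q_\ell$ and all $g^\ell_i$, each clipped and rounded to a bounded number of bits. Everyone then computes, on the labels of the side of $i$,
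$$f^t_i(a)\propto\pi(a)\exp\big(Z_i(h_t)_a+g_i(a)-\Gamma_{aa}/2\big).$$

Put $\widehat\Gamma_t=h_tI+\Gamma$. By tightness and the law of large numbers, sufficiently fine rounding ensures the following. With probability at least $1-\varepsilon-o(1)$, both $N^{-1}\sum_ix_if_i^{t\,\mathsf T}$ and $N^{-1}\sum_if^t_if_i^{t\,\mathsf T}$ lie within $\varepsilon$ of $\mathcal F(\widehat\Gamma_t)$. The same holds for $t=0$, if $\widehat\Gamma_0=h_1I$ and $f^0$ is the posterior given $Z(h_1)$.

In round $t+1$, every view contains $f^t$. Expand $\sum_i(\mu^\ell_i-f^t_i)(\mu^\ell_i-f^t_i)^{\mathsf T}\succeq0$ and use (4.2). This gives $Q_\ell\succeq\mathcal F(\widehat\Gamma_t)-C\varepsilon I$, and therefore
$$\widehat\Gamma_{t+1}\succeq hI+K(\mathcal F(\widehat\Gamma_t))-C\varepsilon I.$$
Since $\mathcal F$ is monotone and Lipschitz, $\widehat\Gamma_R\succeq\Gamma^R-C\varepsilon I$ with probability at least $1-C\varepsilon-o(1)$.

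Output $\hat X_i\in\arg\max_af^R_i(a)$ and $\hat M_{ij}=f_i^{R\,\mathsf T}Mf^R_j$. By Lemma 4.2(a), the errors are $\mathbb E\operatorname{err}(\widehat\Gamma_R)$ and $\mathbb E\operatorname{mse}(\widehat\Gamma_R)$, up to $o(1)$ and an arbitrarily small rounding error. Taking $R$ large and then $\varepsilon$ small proves Theorem 3.2. ∎

## 5. Proof of Converse

Fix $\bar h>h$ and put $Q^\circ=\mathcal F(\Gamma_{\bar h})$. By continuity, it suffices to prove (3.2) with $\Gamma_{\bar h}$ in place of $\Gamma_{h+}$.

We first strengthen the sources by replacing $J$ with $J/(1-\varepsilon)$. Blurring the stronger sources gives exactly the original ones, so the given protocol becomes an $\varepsilon$-blurred protocol. From now on, $Y$ and $J$ refer to the stronger sources, while $K_\ell$ still denotes the original maps. The new maps are $K_\ell/(1-\varepsilon)^2$. Since $\operatorname{tr}Q_\ell\le1$, this raises the sum in (4.4) by at most $C_0\varepsilon I$, where $C_0$ does not depend on $\varepsilon$.

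Put $\omega=(\bar h-h)/3$, and choose constants in the following order.

1. Choose $\gamma>0$ with $\gamma K(I)\preceq\omega I$, and put $\kappa=\gamma/12$.
2. Choose a finite set $\Phi$ of unit vectors such that $\lambda_{\max}(A)\le\max_{\phi\in\Phi}\phi^{\mathsf T}A\phi+\gamma/2$ for all symmetric $A$ with $|A|\le2$.
3. Choose $\delta>0$ with $\delta\,\#\Phi\le\omega$.
4. Choose $\varepsilon>0$ with $(L+C_0)\varepsilon\le\omega$ and $6\varepsilon/\delta+4\sqrt{\varepsilon/\delta}\le\kappa$.

### 5.1. A stable monitor

Pad the transcript and divide it into $t_*$ blocks of $\lceil\varepsilon N\rceil$ bits, where $1\le t_*\le N^2$. Let $T_t$ consist of the first $t$ blocks.

For $\phi\in\Phi$, write $\phi(X)=(\phi^{\mathsf T}x_j)_{j\le N}$. The auxiliary observations are
$$y^\phi_r=r\phi(X)+W^\phi_r,\qquad 0\le r\le\delta,$$
where the $W^\phi$ are independent Brownian motions. Their total strength is at most $\omega I$.

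Let $\pi^\ell_t$ be the posterior law of $X$ given $(Y^\ell,Z^0,T_t)$. Define
$$\Psi^{\ell,\phi}_t=\log\sum_{X'}\pi^\ell_t(X')\exp\Big(\langle y^\phi_\delta,\phi(X')\rangle-\frac\delta2|\phi(X')|^2\Big),$$
$$\Delta^\ell_t=\max_{\phi\in\Phi}\Big(\frac{\Psi^{\ell,\phi}_t}{\delta N}-\frac12\phi^{\mathsf T}Q^\circ\phi\Big),\qquad \Delta_t=\max_\ell\Delta^\ell_t.$$
Thus $\Psi^{\ell,\phi}_t$ measures how well party $\ell$ can predict $y^\phi_\delta$.

At each time $t=0,\dots,t_*-1$, the monitor stops with probability
$$\min\{1,\exp(N^{1/4}(\Delta_t-2\kappa))\},$$
using a fresh uniform coin. If it has not stopped by then, $\tau=t_*$. This definition and a union bound give
$$\Delta_t<2\kappa\ \text{ for all }t<\tau,\qquad \mathbb P(\tau<t_*,\ \Delta_\tau\le\kappa)\le t_*e^{-\kappa N^{1/4}}\to0.\tag{5.1}$$

We check that this monitor is stable. By (4.3), $\pi^\ell_t(X')$ is proportional to $\prod_{i<j}(1+x_i'^{\mathsf T}J^\ell_{ij}x'_j)$ times a function of $(X',Z^0,T_t)$. Define $\tau_i$ by deleting from these products the factors that involve $i$, and using the same coins. Uniformly in $t$, this changes $\Delta_t$ by at most
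$$\eta_i=\frac C{\delta N}\sum_{\ell,j}|J^\ell_{ij}|,$$
and $\mathbb E\eta_i\le CN^{-1/2}$ by (A1).

The two stopping probabilities at any time therefore differ by a factor of at most $\exp(N^{1/4}\eta_i)$. At the first time that either monitor stops, both stop with conditional probability at least $\exp(-N^{1/4}\eta_i)$. Hence $\mathbb P(\tau\ne\tau_i)\le CN^{-1/4}$.

Unless stated otherwise, the views below contain no auxiliary observation.

### 5.2. No party can pass the barrier alone

**Lemma 5.1.** Fix $k$. Suppose that whp $Q_\ell\preceq Q^\circ+\gamma I$ for all $\ell\ne k$. Then $\Delta^k_\tau\le o_P(1)$.

*Proof.* Fix $\phi\in\Phi$ and $r\in[0,\delta]$. Add $y^\phi_r$ to the view of party $k$, and leave the other views unchanged. By (4.4) and the choice of constants, every subsequential limit satisfies
$$Q_k\preceq\mathcal G(Q_k),\qquad \mathcal G(Q):=\mathcal F\Big(\bar hI+\sum_{\ell\ne k}K_\ell(Q^\circ)+K_k(Q)\Big).$$
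The map $\mathcal G$ is monotone, continuous and bounded. Its iterates from $Q_k$ therefore increase to a fixed point. By tameness, the only fixed point is $Q^\circ$. Hence
$$\phi^{\mathsf T}Q_k\phi\le\phi^{\mathsf T}Q^\circ\phi+o_P(1).$$

For deterministic $t$, let $m^t_r=\mathbb E[\phi(X)\mid Y^k,Z^0,T_t,y^\phi_r]$. Its value $m^\tau_r$ at $t=\tau$ is a function of the enlarged view, and its entries lie in $[-1,1]$. By (4.2) and completing the square,
$$\frac1N\Big(\langle m^\tau_r,\phi(X)\rangle-\frac12|m^\tau_r|^2\Big)\le\frac12\phi^{\mathsf T}Q_k\phi+o_P(1)\le\frac12\phi^{\mathsf T}Q^\circ\phi+o_P(1).\tag{5.2}$$

For each $t$, Itô's formula gives
$$\Psi^{k,\phi}_t=\int_0^\delta\Big(\langle m^t_r,\phi(X)\rangle-\frac12|m^t_r|^2\Big)dr+\int_0^\delta\langle m^t_r,dW^\phi_r\rangle.$$
The last term has quadratic variation at most $\delta N$. By a union bound, whp it is at most $N^{2/3}$ for all $t\le t_*$. Now put $t=\tau$ and integrate (5.2) over $r$, using bounded convergence. ∎

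Apply the same proof to the system that consists of source $k$ alone, with an empty protocol. There (4.4) has no terms with $\ell\ne k$, so it again implies $Q_k\preceq\mathcal G(Q_k)$. We obtain $\Delta^k_0\le o_P(1)$ for every $k$. By (5.1), $\tau\ge1$ whp.

### 5.3. At the stopping time, every party is below the barrier

**Lemma 5.2.** Whp, $Q_\ell\preceq Q^\circ+\gamma I$ for all $\ell$.

*Proof.* Fix $\ell$ and $\phi\in\Phi$, and let $f=(\phi^{\mathsf T}\mu^\ell_j)_j$. Suppose that $\tau=t\ge1$ and that block $t$ equals $w$. Then $f$ equals a fixed function $f^{t,w}$ of $Y^\ell$, $Z^0$, $T_{t-1}$ and the probe of party $\ell$. We may take this function to have entries in $[-1,1]$ everywhere. For large $N$, there are at most $e^{\varepsilon N}$ pairs $(t,w)$.

Let $\Lambda_{\rm pr}$ be the likelihood ratio of the probe, given $X$, against pure noise. Whp, $\Lambda_{\rm pr}\le e^{\varepsilon N}$. Weighting by $1/\Lambda_{\rm pr}$ makes the probe independent of everything else. Given $(Y^\ell,Z^0,T_{t-1})$, the vector $y^\phi_\delta$ has density $\exp(\Psi^{\ell,\phi}_{t-1})$ with respect to $\mathcal N(0,\delta I)$. Thus, for each $(t,w)$,
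$$\mathbb E\Big[\Lambda_{\rm pr}^{-1}\exp\Big(\langle y^\phi_\delta,f^{t,w}\rangle-\frac\delta2|f^{t,w}|^2-\Psi^{\ell,\phi}_{t-1}\Big)\Big]=1.$$
By Markov's inequality and a union bound, whp the exponent is at most $3\varepsilon N$ for all $(t,w)$.

Each $f^{t,w}$ is independent of $W^\phi$. So, whp, $|\langle W^\phi_\delta,f^{t,w}\rangle|\le2\sqrt{\delta\varepsilon}\,N$ for all $(t,w)$. Since $\Delta_{\tau-1}<2\kappa$, these two bounds give
$$\frac1N\Big(\langle f,\phi(X)\rangle-\frac12|f|^2\Big)\le\frac12\phi^{\mathsf T}Q^\circ\phi+2\kappa+\frac{3\varepsilon}\delta+2\sqrt{\frac\varepsilon\delta}.$$
By (4.2), the left side equals $\frac12\phi^{\mathsf T}Q_\ell\phi+o_P(1)$. Therefore, whp, $\phi^{\mathsf T}(Q_\ell-Q^\circ)\phi\le6\kappa=\gamma/2$ for every $\phi\in\Phi$. The choice of $\Phi$ completes the proof. ∎

### 5.4. The errors

Lemmas 5.1 and 5.2 give $\Delta_\tau\le o_P(1)$. By (5.1), $\tau=t_*$ whp, so the views contain the whole transcript whp.

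Let $k$ be the party that produces the output. By the rectangle property, its blurred copy and private coins are independent of $X$ given $(Y^k,Z^0,T)$. Its errors are therefore at least the Bayes errors given $O_k$, up to $o(1)$.

By Lemma 5.2 and the choice of constants, the total strength of $(Z,g)$ in Lemma 4.2 is, in the limit, at most
$$\bar hI+K(Q^\circ)=\Gamma_{\bar h}.$$
The identity $\mathbb E[x_{\mathsf i}\mid\mu^k_{\mathsf i}]=\mu^k_{\mathsf i}$ passes to the limit. Hence parts (a) and (b) of that lemma give $1-\mathbb E\max_a\mu^k(a)\ge\operatorname{err}(\Gamma_{\bar h})$.

Part (c) gives $Q_k\preceq Q^\circ$ in the limit. By (4.2), the Bayes mean squared error given $O_k$ is
$$\sum_{a,b}\pi_a\pi_bM_{ab}^2-\mathbb E\operatorname{tr}(M^{\mathsf T}Q_kMQ_k)+o(1)\ge\operatorname{mse}(\Gamma_{\bar h})-o(1).$$
Letting $\bar h\downarrow h$ proves Theorem 3.3. ∎

## 6. Conclusion and future directions

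For tame sources at large degree, beating state evolution with infinitesimal extra side-information costs a constant fraction of the data, whatever the number of rounds. At all but countably many positive levels of side-information, $O(N)$ bits approach that benchmark. We close with three questions that this paper does not answer.

1. At small constant degree, the cavity fields are not Gaussian and Lemma 4.2 does not apply. Is belief propagation still optimal under unrestricted interaction?
2. A party whose source is not tame may cross its own hard phase by exhaustive search. What is the optimal error in that case?
3. Our protocol uses exact posteriors, and we do not claim that it runs in polynomial time. It also needs $h>0$. What is the cost of reaching $\Gamma_{0+}$ when $h=0$ and $\Gamma_{0+}\ne\Gamma_0$?

## Appendix A. Proof of Lemma 4.2

Here $\varepsilon$ is fixed, and constants may depend on it. We drop the index $\ell$ when only one source is involved.

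### A.1. Uniform laws

Uniformly over the matrices $A_j$ in (A3), and over vectors with $|z_j|\le1$,
$$\frac1N\sum_i\Big|\sum_jJ_{ij}A_jJ_{ij}^{\mathsf T}-K_\ell\Big(\frac1N\sum_jA_j\Big)^{[i]}\Big|=o_P(1),\tag{A.1}$$
$$\frac1N\sum_i\Big|\sum_jJ_{ij}z_j\Big|\le C\quad\text{whp}.\tag{A.2}$$

To prove these, condition on $X$ and center the terms. Each supremum is then controlled by $C4^N$ bilinear forms in sign vectors. In (A.1), the terms are bounded by $C\theta^2$ and have total variance at most $C\theta^2N$. Their means differ from their $\nu$-means by at most $C\theta/N$. In (A.2), the terms are bounded by $C\theta$, have means $O(1/N)$, and have total variance $O(N)$. Bernstein's inequality, a union bound and (A3) give both claims.

Define
$$u^\ell_i=\sum_jJ^\ell_{ij}x_j,\qquad u_i=\sum_\ell u^\ell_i.$$
Given $X$, Lindeberg's theorem and (A3) show that $u_i$ is asymptotically $\mathcal N(K(D)x_i,K(D)^{[i]})$ for all but $o(N)$ nodes. Two such sums share only one pair of nodes, whose contribution is $O(\theta)$. Hence, given the probe levels, the empirical law of $(x_i,Z_i,u_i)$ converges in probability.

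It follows that, in every joint limit with $\Xi$,
$$\begin{gathered}\text{given }\Xi,\ (x,Z)\text{ has its prescribed law;}\\ \text{given }(\Xi,x,Z),\ u\text{ is a Gaussian observation of strength }K(D).\end{gathered}\tag{A.3}$$
Here and below, all covariances are restricted to the side of the node.

### A.2. Replacing one row by noise

Let $\mathbb P_i$ be the law under which row $i$ of every source is drawn from the reference laws, and everything else is generated as before. Then
$$\frac{d\mathbb P}{d\mathbb P_i}=\Lambda_i=\prod_{\ell,j}\big(1+x_i^{\mathsf T}J^\ell_{ij}x_j\big).$$
By (A1), $\mathbb E_i\Lambda_i^2\le C$ and $\mathbb E_i\Lambda_i^{-1}\le C$.

Let $\mathbb P_\circ$ denote the law obtained by drawing $\mathsf i$ uniformly and then using $\mathbb P_{\mathsf i}$. The laws $\mathbb P$ and $\mathbb P_\circ$ are mutually contiguous. Tightness and convergence in probability therefore transfer between them. By (A.1),
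$$\log\Lambda_{\mathsf i}=x_{\mathsf i}^{\mathsf T}u_{\mathsf i}-\tfrac12x_{\mathsf i}^{\mathsf T}K(D)x_{\mathsf i}+o_P(1).\tag{A.4}$$

Let $O^i_\ell$ be the view formed with $\tau_i$ in place of $\tau$. Two facts hold exactly under $\mathbb P_i$.

- **(F1)** Given $Z_i$ and the probe levels, $X_i$ is independent of the other labels, all sources, the other nodes' observations, the transcript and the monitor.
- **(F2)** Consider the conditional law, given $O^i_\ell$, of $X$, the other sources, the Gaussian observations and the probe levels. This law does not depend on row $i$ of $Y^\ell$.

Fact (F1) holds because $X_i$ enters the construction only through $Z_i$. For (F2), use (4.3). In the joint law on the event $\{T_{\tau_i}=w\}$, the row appears only in its reference law and in the factor $a_{\ell,w}(Y^\ell,Z^0)$. Both cancel on conditioning.

Let $\tilde\mu_j(o)=\mathbb E_i[x_j\mid O^i_\ell=o]$, and evaluate this function at $o=O_\ell$. Define
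$$g^\ell_i=\sum_jJ^\ell_{ij}\tilde\mu_j,\qquad \xi^\ell_i=u^\ell_i-g^\ell_i=\sum_jJ^\ell_{ij}(x_j-\tilde\mu_j).$$

We next compare $\tilde\mu$ with $\mu=\mu^\ell$. Let $\mathcal A=\{\tau=\tau_i\}$, and consider the measure $\mathbb P(\,\cdot\cap\mathcal A)$. Under this measure, the conditional mean of $x=(x_j)_j$ given the view can be written in two ways:
$$\mu+\frac{\operatorname{Cov}(x,1_{\mathcal A}\mid O_\ell)}{\mathbb P(\mathcal A\mid O_\ell)}=\tilde\mu+\frac{\operatorname{Cov}_i(x,\Lambda_i1_{\mathcal A}\mid O^i_\ell)}{\mathbb E_i[\Lambda_i1_{\mathcal A}\mid O^i_\ell]}.$$
Neither $\mathcal A$ nor $\Lambda_i$ involves the probes. Integrating the norms of the two fractions over $\mathcal A$ cancels their denominators. So (4.1) gives
$$\mathbb E\Big[1_{\mathcal A}\Big(\sum_j|\mu_j-\tilde\mu_j|^2\Big)^{1/2}\Big]\le C.\tag{A.5}$$

By (A.2), (A.5) and Cauchy–Schwarz, $g^\ell_{\mathsf i}$ is tight. Moreover,
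$$\sum_jJ_{\mathsf ij}(x_j-\tilde\mu_j)(x_j-\tilde\mu_j)^{\mathsf T}J_{\mathsf ij}^{\mathsf T}=K_\ell(D-Q_\ell)^{[\mathsf i]}+o_P(1).\tag{A.6}$$
Indeed, replacing $\tilde\mu$ by $\mu$ changes the left side by at most $C\theta(\sum_j|J_{\mathsf ij}|^2)^{1/2}|\mu-\tilde\mu|$, which is $o_P(1)$. Then apply (A.1), noting that $N^{-1}\sum_j(x_j-\mu_j)(x_j-\mu_j)^{\mathsf T}=D-Q_\ell+o_P(1)$ by (4.2).

### A.3. A blurred transcript reveals little about a typical row

Let $e$ range over all entries of all sources, and let $B$ be the cost. We claim that
$$\sum_eI(Y_e;T\mid X,Z^0,Y_{-e})\le2B/\varepsilon.\tag{A.7}$$
Without blurring this would be false, since $T$ could be a parity of all entries.

Condition on $(X,Z^0)$, so that the entries are independent. Given its blurred value, an entry was replaced with probability at least $\varepsilon/2$. In that case, $Y_e$ is an independent sample from its own law.

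We can therefore generate $Y$ from the blurred data in two steps. First, generate entry by entry an array $Y''$ with the same law as $Y$. Second, keep $Y''$ on an independent random set $E$, which contains each entry with probability $1-\varepsilon/2$, and resample the other entries. By independence and data processing,
$$I(Y_e;T\mid Y_{-e})=I(Y_e;T,Y_{-e})\le I(Y''_e;T\mid Y''_{E\setminus e},E\setminus e).$$

Give the entries independent uniform times in $[0,1]$, and let $E$ consist of those with time at most $1-\varepsilon/2$. Expand $I(Y'';T)\le B$ by the chain rule in this order. With probability $\varepsilon/2$, entry $e$ comes after time $1-\varepsilon/2$. On that event, its term is on average at least the right side above, because conditioning on further independent entries can only increase it. This proves (A.7).

Now fix $\ell$. Let $\mathcal M$ be an independent uniform subset of the nodes, and put $R=(Y^\ell_{ij})_{j\in\mathcal M}$. Let $\mathcal R$ consist of the following variables:

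- $X$, $\mathcal M$ and $\mathsf i'$;
- all entries outside $R$;
- all Gaussian observations and probe levels;
- the public coins and the monitor's coins.

Suppose that $c=(c_j)_j$ is a function of $(i,T,\mathcal R)$ with $|c|\le1$. We claim that
$$\mathbb E\Big|\sum_{j\in\mathcal M}J_{\mathsf ij}c_j\Big|^2\to0.\tag{A.8}$$

Given $\mathcal R$, the entries of $R$ are independent. For fixed $c$, the sum has mean $O(N^{-1/2})$. By (A2), its centered part $U$ satisfies $\mathbb E\exp(|U|^2/(C\sigma^2))\le2$. The Donsker–Varadhan inequality therefore bounds the second moment at node $i$ by
$$C\sigma^2\big(I(R;T\mid\mathcal R)+1\big)+C/N.$$
By the chain rule and independence, $I(R;T\mid\mathcal R)$ is at most the sum of the terms of (A.7) in row $i$. The average over $i$ is thus at most $C\sigma^2(B/N+1)+C/N$. This tends to zero because $B=o(N/\sigma^2)$, which proves (A.8).

The sum in (A.8) is bounded by $(\sum_j|J_{\mathsf ij}|^2)^{1/2}$, whose fourth moment under $\mathbb P_\circ$ is bounded. By contiguity, (A.8) also holds under $\mathbb P_\circ$.

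### A.4. The residual fields are Gaussian

We work under $\mathbb P_\circ$. Evaluate every function of a view $O_k$ at $O^{\mathsf i}_k$ instead. Whp this changes nothing.

Fix $\ell$. Let $\Omega$ be the list of the following variables:

- $x_{\mathsf i}$, $Z_{\mathsf i}$, $x_{\mathsf i'}$ and $Z_{\mathsf i'}$;
- $s_k$, $Q_k$, $\mu^k_{\mathsf i}$, $g^k_{\mathsf i}$ and $g^k_{\mathsf i'}$ for all $k$;
- $\xi^k_{\mathsf i}$ for all $k\ne\ell$.

Pass to a subsequence along which $(\Omega,\xi^\ell_{\mathsf i})$ converges in law. We show that, in the limit,
$$\xi^\ell\mid\Omega\ \sim\ \mathcal N\big(0,K_\ell(D-Q_\ell)\big).\tag{A.9}$$

Split $\Omega$ into two groups. The first consists of the variables indexed by $\ell$, together with the values of party $\ell$'s probe at $\mathsf i$ and $\mathsf i'$. These are functions of $O=(O^{\mathsf i}_\ell,\mathsf i,\mathsf i',\mathcal M)$. The second group consists of the rest. It does not involve party $\ell$'s probe, and it involves $Y^\ell$ only through the stopped transcript.

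Let $\psi$ and $\chi$ be continuous, compactly supported functions of the first and second groups, each bounded by one. Fix $v\in\mathbb R^{\mathcal X}$ and $t\in\mathbb R$, and put
$$\zeta_j=v^{\mathsf T}J_{\mathsf ij}(x_j-\tilde\mu_j),\qquad S_1=\sum_{j\in\mathcal M}\zeta_j,\qquad S_2=\sum_{j\notin\mathcal M}\zeta_j.$$
Write $\iota=\sqrt{-1}$. We first prove that
$$\mathbb E_\circ\big[\psi\chi S_1e^{2\iota tS_2}\big]\to0.\tag{A.10}$$

Set
$$H=\chi\exp\Big(2\iota t\sum_{j\notin\mathcal M}v^{\mathsf T}J_{\mathsf ij}x_j\Big),\qquad c_j=\mathbb E_\circ[(x_j-\tilde\mu_j)H\mid O].$$
The remaining factor of $e^{2\iota tS_2}$ is a function of $O$, and so is $\psi$. Conditioning on $O$ bounds the modulus of (A.10) by
$$|v|\ \mathbb E_\circ\Big|\sum_{j\in\mathcal M}J_{\mathsf ij}c_j\Big|.$$
By (4.1), $\mathbb E_\circ|c|^2\le1/\varepsilon$. For a given stopped transcript, $H$ does not read $R$. Hence, by (F2), $c$ is a function of $(\mathsf i,T,\mathcal R)$. Apply (A.8) to the real and imaginary parts of $c/|c|$, and use Cauchy–Schwarz. This proves (A.10).

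Next, $S_1+S_2=v^{\mathsf T}\xi^\ell_{\mathsf i}$, while $S_1-S_2$ is the sum of the $\zeta_j$ with independent random signs. We have $\max_j|\zeta_j|\to0$. By (A.6) and Lindeberg's theorem, $(2S_1,2S_2)$ converges jointly with $\Omega$ to
$$\big(S+\sqrt V\,G,\ S-\sqrt V\,G\big).$$
Here $S=v^{\mathsf T}\xi^\ell$, $V=v^{\mathsf T}K_\ell(D-Q_\ell)v$ (restricted to the node's side), and $G$ is an independent standard normal variable.

The integrand in (A.10) is bounded in $L^2$. Indeed, $\psi$ truncates $g^\ell_{\mathsf i}$, while $u^\ell_{\mathsf i}$ and $S_1-S_2$ have bounded second moments. We may therefore pass to the limit and average over $G$:
$$\mathbb E_\circ\big[\psi\chi\,(S-\iota tV)\,e^{\iota tS-t^2V/2}\big]=0.$$
The products $\psi\chi$ form a determining class, and $V$ is a function of $\Omega$. Thus $\varphi(t)=\mathbb E_\circ[e^{\iota tS}\mid\Omega]$ satisfies $\varphi'(t)=-tV\varphi(t)$. Hence $\varphi(t)=e^{-t^2V/2}$, which proves (A.9).

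### A.5. Conclusion of the proof

Statement (A.9) holds for every $\ell$, and $\Omega$ contains the other residuals. Therefore, in the limit under $\mathbb P_\circ$, the sum $\xi=\sum_\ell\xi^\ell$ satisfies
$$\xi\mid(\Xi,x,Z,g,(\mu^\ell)_\ell)\ \sim\ \mathcal N(0,K(D)-\Gamma).\tag{A.11}$$

By (A.4) and the uniform integrability of $\Lambda_{\mathsf i}$, the limit under $\mathbb P$ has density
$$\exp\big(x^{\mathsf T}u-\tfrac12x^{\mathsf T}K(D)x\big),\qquad u=g+\xi,$$
with respect to the limit under $\mathbb P_\circ$. Divide (A.3) by this density. It follows that, under $\mathbb P_\circ$ and given $\Xi$, the pair $(x,Z)$ has its prescribed law and $u$ is an independent $\mathcal N(0,K(D))$ vector.

Dividing the characteristic function of $u$ by that of $\xi$ now gives
$$g\mid(\Xi,x,Z)\ \sim\ \mathcal N(0,\Gamma)\qquad\text{under }\mathbb P_\circ.$$

Integrate $\xi$ out of the density using (A.11). On the remaining variables, the density becomes
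$$\exp\big(x^{\mathsf T}g-\tfrac12x^{\mathsf T}\Gamma x\big).$$
This shifts the mean of $g$ to $\Gamma x$ and leaves the law of $(\Xi,x,Z)$ unchanged, which proves (a).

Fact (F1) passes to the limit, because the posterior of $x$ given $Z$ and the probe levels is a fixed continuous function. The last density does not involve the $\mu^\ell$. Bayes' rule therefore gives (b).

Finally, (4.2) shows that, in the limit and for every vector $\phi$,
$$\phi^{\mathsf T}Q_k\phi=\mathbb E\big[2(\phi^{\mathsf T}x)(\phi^{\mathsf T}\mu^k)-(\phi^{\mathsf T}\mu^k)^2\ \big|\ \Xi\big].$$
By (b) and completing the square, the right side is at most
$$\mathbb E\big[(\mathbb E[\phi^{\mathsf T}x\mid\Xi,Z,g])^2\mid\Xi\big].$$
By (a), this equals $\phi^{\mathsf T}\mathcal F(\Gamma_Z+\Gamma)\phi$, which proves (c). ∎
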